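# The Binary-Type Publication Choice Problem: Corrected Theorems and Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Publication Choice Problem of Wang, Wu and Xu, researchers divide their time among venues, and a venue's impact is the average type of its authors. Their main theorem asserts that the equilibrium is unique when there are two types and a non-competitive venue. This cannot be proved at full strength: we give a two-venue instance with at least three equilibria. We prove uniqueness for two types under an explicit inequality on the parameters, using a first derivative and the AM–GM inequality. We also determine exactly which utility exponents and type ratios make the original assertion true for all costs and populations.

We then give a few-line proof of their binary-type threshold theorem for spotlight labeling, without using uniqueness. Our version compares greatest (or least) equilibria, allows a tie at the threshold, and assumes that spotlight cost ratios are ordered across venues. The original proof also uses this ordering, and the theorem fails without it.

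## 1 Introduction

A venue attracts authors through its reputation, and it owes that reputation to the authors it attracts. Wang, Wu and Xu [2026], henceforth WWX, model this loop as a game with two components.

- **Researchers.** Each has a type, which measures her impact, and a time budget to spend on papers.
- **Venues.** Each has a type-dependent cost per paper, and an impact equal to the average type behind its papers.

Their central theorem is that the equilibrium is unique for two researcher types. They derive it from the convexity of a characteristic function, argued through a long second-derivative formula. They then combine uniqueness with a theorem on rescaling the population to obtain a threshold effect for "spotlight" labels.

The convexity claim is false, and so is the uniqueness theorem. We therefore do not prove that theorem as stated. We correct it and give short, self-contained proofs of the corrected results. Below, $\alpha\in(0,1)$ and $\beta>1$ are the utility exponents, $\theta>1$ is the ratio of the two types, and $\kappa(z)=(\sqrt z-1)/(\sqrt z+1)$.

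**Equilibrium Uniqueness.** A binary-type instance satisfying all of WWX's assumptions can have three distinct equilibria (Proposition 4). The equilibrium is unique if
$$\frac{\beta}{1-\alpha}\,\kappa(\theta)\,\kappa(R)\le 1,$$
where $R\ge1$ measures the spread of the relative costs (Theorem 5). For fixed $\alpha,\beta,\theta$, the original theorem holds for all venue sets, costs and populations if and only if $\frac{\beta}{1-\alpha}\kappa(\theta)\le1$ (Corollary 6).

**Spotlight Labeling.** For two types and any $\alpha,\beta,\theta$, one comparison decides whether a spotlight raises or lowers all regular-session impacts at the greatest, or least, equilibrium. When spotlight cost ratios are ordered across venues, this gives WWX's threshold effect, with a possible tie at the threshold (Theorem 7). The ordering cannot be dropped (Proposition 8).

**Top-Venue Publications.** WWX's remaining main-text theorem says that higher types publish more at the top venue. Under monotone cost ratios, and provided the higher type pays no more at that venue, it follows from one identity (Theorem 2).

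Section 2 recalls the model, and Section 3 reduces it to one equation. Section 4 treats uniqueness and spotlights, and Section 5 concludes. The deferred proofs are in Appendix A.

### 1.1 Related Work

**The Science of Science.** Ductor et al. [2020] study journal influence through a model of journals as platforms. The closest work is WWX, and we know of no other proof or correction of their theorems. The model, the best-response formula and the characteristic function are theirs. So is the observation that a spotlight adds one term to that function. Our proof of Theorem 2 condenses their comparison. We reprove everything we use. What is new is the monotonicity argument for uniqueness, the direct route to the threshold effect, and the counterexamples.

**Comparing and Counting Equilibria.** The idea of comparing extreme equilibria when uniqueness fails comes from Milgrom and Roberts [1994]. The obstacle to uniqueness here is that a sum of single-crossing functions may cross zero several times, a phenomenon studied by Quah and Strulovici [2012]. The function $\kappa(z)=\tanh(\frac14\log z)$ is the contraction coefficient of Birkhoff [1957], which suggested the form of our condition. Our proofs invoke no theorem from these works.

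## 2 A Model of Publication Choice

**Notations.** There is a continuum of researchers of two types, $L$ and $H$. Their impacts are normalized to $1$ and $\theta>1$, and their masses are $\mu_L,\mu_H>0$. There are $k\ge2$ venues. A paper at venue $j$ costs type $i$ an amount $c_{i,j}>0$, which increases with $j$. A researcher of type $i$ publishes $a_{i,j}\ge0$ papers there. We fix $\alpha\in(0,1)$ and $\beta>1$ and use the following abbreviations.

| Symbol | Definition |
|---|---|
| $p$ | $\beta/(1-\alpha)$ |
| $q$ | $\alpha/(1-\alpha)$ |
| $m$ | $\mu_H/\mu_L$ |
| $b_j$ | $(c_{L,j}/c_{H,j})^{1+q}$ |
| $s_j$ | $(c_{H,j}/c_{L,j})^{q}$ |
| $\psi(y)$ | $(1+\theta y)/(1+y)$ |

The function $\psi$ increases strictly on $[0,\infty)$, from $1$ toward $\theta$.

**Best Responses.** Given venue impacts $\boldsymbol v=(v_j)$, type $i$ solves
$$\max_{\boldsymbol a_i\ge0}\ \sum_j a_{i,j}^{\alpha}v_j^{\beta}\qquad\text{s.t.}\qquad\sum_j c_{i,j}a_{i,j}\le1.\tag{1}$$

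**The Equilibrium.** Each venue's impact must agree with the papers it receives.

**Definition 1.** A pair $(\boldsymbol a,\boldsymbol v)$ is a (pure-strategy) *equilibrium* if both types solve (1) and, for every $j$,
$$v_j=\frac{\mu_La_{L,j}+\theta\mu_Ha_{H,j}}{\mu_La_{L,j}+\mu_Ha_{H,j}}.\tag{2}$$

**Spotlights.** When venue $j$ adopts spotlight labeling, Program (1) gains one more outlet. It has costs $c^S_{i,j}\ge c_{i,j}$ and impact $\gamma_jv_j$, where $\gamma_j>1$. Equation (2) still counts regular papers only. As in WWX's proofs, the spotlight costs and $\gamma_j$ are fixed numbers, and the impacts being compared are the regular-session impacts $v_1,\dots,v_k$. The spotlight counterpart of $s_j$ is
$$t_j=(c^S_{H,j}/c^S_{L,j})^q.$$
We call the game without a spotlight the *baseline*.

## 3 Properties of Publication Choice Problems

### 3.1 Best Responses in Closed Form

**Lemma 1** (WWX). *For positive $\boldsymbol v$, the unique solution of (1) is*
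$$a_{i,j}=\frac{c_{i,j}^{-1-q}\,v_j^p}{Z_i(\boldsymbol v)},\qquad\text{where}\quad Z_i(\boldsymbol v)=\sum_l c_{i,l}^{-q}\,v_l^p.$$

The proof is in Appendix A.1.

### 3.2 Cost Assumptions and the Top Venue

WWX make the following two assumptions. We impose them only where stated.

**Assumption 1** (Monotone Cost Ratio). The ratio $c_{L,j}/c_{H,j}$ increases strictly with $j$. Equivalently, $s_1>\dots>s_k$.

**Assumption 2** (Non-competitive Venue). $c_{L,1}=c_{H,1}$.

**Theorem 2** (WWX). *Suppose Assumption 1 holds and $c_{H,k}\le c_{L,k}$. Then the best responses to any positive $\boldsymbol v$ satisfy $a_{H,k}>a_{L,k}$.*

The proof is in Appendix A.2. Since $\boldsymbol v$ is arbitrary, the theorem applies equally to any two types in a larger population.

The condition $c_{H,k}\le c_{L,k}$ follows from Assumptions 1 and 2 together. It is absent from [WWX, Theorem 3.1], although their proof uses that higher types have lower costs. Some such condition is needed: multiplying all of $H$'s costs by $\lambda$ preserves Assumption 1 and divides her publication counts by $\lambda$.

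### 3.3 Equilibrium Existence and the Characteristic Function

By Lemma 1, the single number $x=Z_L/Z_H$ determines the mix of types at every venue.

**Definition 2.** For $x\ge0$, let $v_l(x)=\psi(mb_lx)$. The *characteristic functions* of the baseline and of the game with a spotlight at $j$ are
$$f(x)=\sum_l c_{H,l}^{-q}\,(x-s_l)\,v_l(x)^p,\tag{3}$$
$$f_j(x)=f(x)+\gamma_j^p\,(c^S_{H,j})^{-q}\,(x-t_j)\,v_j(x)^p.\tag{4}$$

**Lemma 3.** *Let $F$ be $f$ or $f_j$.*

1. *The equilibria of the corresponding game are in bijection with the positive zeros of $F$. The zero $x$ gives the impacts $v_l(x)$.*
2. *$F$ has a least and a greatest zero, both positive. It is negative below the least and positive above the greatest.*

The proof is in Appendix A.3. Every $v_l$ is strictly increasing, so a larger zero means a strictly higher impact at every venue. We may therefore speak of the *least* and *greatest* equilibria.

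## 4 Equilibrium Uniqueness and Spotlight Effects

### 4.1 Equilibrium Uniqueness

Theorem 4.1 of WWX asserts uniqueness for every binary-type instance satisfying Assumption 2. The following instance refutes it.

**Proposition 4.** *There is a two-venue instance satisfying Assumptions 1 and 2 with at least three equilibria.*

*Proof.* Take $\alpha=\frac12$, $\beta=2$, $\theta=100$, equal masses, and these costs.

| | Venue 1 | Venue 2 |
|---|---|---|
| $H$ | $1$ | $100$ |
| $L$ | $1$ | $10^4$ |

Then $p=4$, $q=1$, and
$$f(x)=(x-1)\,\psi(x)^4+\tfrac1{100}\left(x-\tfrac1{100}\right)\psi(10^4x)^4.$$
Clearly $f(0.01)<0<f(1)$. Since $\psi(0.1)=10$, $\psi(1000)>90$, $\psi(0.5)=34$ and $\psi<100$, we also have
$$f(0.1)>-9000+59049>0,\qquad f(0.5)<-668168+490000<0.$$
So $f$ has a zero in each of $(0.01,\,0.1)$, $(0.1,\,0.5)$ and $(0.5,\,1)$. Apply Lemma 3. ∎

In this instance the reputation of venue 1 is self-fulfilling. High types use it heavily when its impact is high, and their papers keep its impact high.

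The example also refutes uniqueness with a spotlight [WWX, Corollary 4.2]. If the spotlight costs tend to infinity with $t_j$ and $\gamma_j$ fixed, then $f_j\to f$ pointwise, so the four signs persist. Appendix A.7 locates the error in the original argument.

To state the corrected theorem, let $R$ be the ratio of the largest to the smallest of $s_1,\dots,s_k$. If venue $j$ has a spotlight, include $t_j$ in this list.

**Theorem 5.** *A binary-type Publication Choice Problem, with or without a spotlight, has a unique equilibrium whenever $p\,\kappa(\theta)\,\kappa(R)\le1$.*

**Idea of the Proof.** Each summand of the characteristic function has one root. Let $\sigma$ be the smallest of these roots. After division by $x-\sigma$, every summand is nondecreasing for $x>\sigma$. Appendix A.4 gives the proof, which needs neither Assumption 1 nor Assumption 2.

For example, WWX simulate with $\alpha=0.2$ and $\beta=2$. With these exponents and Assumptions 1 and 2, Theorem 5 gives a unique baseline equilibrium for every $\theta$ whenever $c_{L,k}/c_{H,k}\le(7/3)^8\approx878.6$.

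Theorem 5 covers every triple $(\alpha,\beta,\theta)$ for which the original statement is true.

**Corollary 6.** *Fix $\alpha,\beta,\theta$. Every binary-type instance with these parameters that satisfies Assumptions 1 and 2 has a unique equilibrium if and only if $p\,\kappa(\theta)\le1$, that is,*
$$\theta\le\left(\frac{p+1}{p-1}\right)^2.$$

The proof is in Appendix A.5.

### 4.2 The Effect of Spotlight Labeling

The first assumption below is WWX's. The second is missing from their Theorem 4.3, but the last step of its proof uses it [WWX, Section B.15].

**Assumption 3** (Monotone Spotlight Cost Ratio). For every $j$, $c^S_{L,j}/c^S_{H,j}>c_{L,j}/c_{H,j}$. Equivalently, $t_j<s_j$.

**Assumption 4** (Ordered Spotlights). The ratio $c^S_{L,j}/c^S_{H,j}$ increases strictly with $j$. Equivalently, $t_1>\dots>t_k$.

Assumption 4 follows from Assumption 1 when the markup $c^S_{i,j}/c_{i,j}$ is a venue factor times a type factor, as it is in WWX's simulations.

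**Theorem 7.** *In a binary-type Publication Choice Problem, let $x^*$ be the greatest zero of $f$. Compare the greatest equilibria before and after one venue $j$ adopts spotlight labeling.*

1. *All regular-session impacts strictly rise if $t_j>x^*$, strictly fall if $t_j<x^*$, and are unchanged if $t_j=x^*$.*
2. *Under Assumptions 1, 3 and 4, there is a threshold $j_0\in\{1,\dots,k\}$ such that all these impacts rise if $j<j_0$ and fall if $j\ge j_0$. The only exception is that venue $j_0$ leaves them unchanged when $t_{j_0}=x^*$.*

*The same holds with "least" in place of "greatest". If the baseline equilibrium is unique, the conclusions hold for every equilibrium of the spotlight game.*

**Idea of the Proof.** Evaluate (4) at the old equilibrium. The term $f(x^*)$ vanishes, so $f_j(x^*)$ has the sign of $x^*-t_j$. This sign tells us which way the zero moves. The proof is in Appendix A.6.

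The theorem places no further restriction on $\alpha$, $\beta$ or $\theta$. In particular, it does not require the inequality in Theorem 5. However, part 2 does need Assumption 4, even when all equilibria are unique.

**Proposition 8.** *There is a three-venue instance satisfying Assumptions 1–3, with unique equilibria throughout, in which a spotlight at venue 1 or 3 lowers all impacts and a spotlight at venue 2 raises them.*

*Proof.* Take $\alpha=\frac12$, $\beta=2$, $\theta=2$, equal masses, and any $\gamma_j>1$. For any $\lambda\ge10$, set
$$\boldsymbol c_H=(10,20,30),\qquad \boldsymbol c_L=(10,21,300),$$
$$\boldsymbol c^S_H=\lambda\,(1,18,20),\qquad \boldsymbol c^S_L=\lambda\,(10,20,400).$$
Then $\boldsymbol s=(1,\frac{20}{21},\frac1{10})$ and $\boldsymbol t=(\frac1{10},\frac9{10},\frac1{20})$, so Assumptions 1–3 hold. Since $4\kappa(2)<1$, Theorem 5 gives uniqueness in all four games.

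By (3), $f(\frac1{10})<0$. At $x=\frac9{10}$ we have $v_1<v_2<v_3$, so
$$f(\tfrac9{10})=-\tfrac1{100}v_1^4-\tfrac{11}{4200}v_2^4+\tfrac8{300}v_3^4>0.$$
Hence $t_3<t_1<x^*<t_2$, and part 1 of Theorem 7 applies. ∎

## 5 Conclusions and Future Work

With two types, uniqueness is guaranteed for all costs and populations exactly when $p\,\kappa(\theta)\le1$. The spotlight comparison does not depend on uniqueness, and it takes a threshold form when spotlight cost ratios are ordered. Two questions remain.

**Prescribed Costs.** Corollary 6 is sharp when the venues, costs and masses may vary. For a given instance, Theorem 5 is only a sufficient condition, and an exact criterion would be useful.

**Many Types.** Our uniqueness and spotlight proofs rely on a one-variable reduction. We leave their many-type analogues open.

## References

G. Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 85:219–227, 1957.

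L. Ductor, S. Goyal, M. van der Leij, and G. N. Paez. On the influence of top journals. Tinbergen Institute Discussion Paper 2020-019/II, 2020.

P. Milgrom and J. Roberts. Comparing equilibria. *American Economic Review*, 84(3):441–459, 1994.

J. K.-H. Quah and B. Strulovici. Aggregating the single crossing property. *Econometrica*, 80(5):2333–2348, 2012.

H. Wang, Y. Wu, and H. Xu. The Publication Choice Problem. *Proceedings of the AAAI Conference on Artificial Intelligence*, 40(20):17250–17258, 2026. All statements and numbers cited here refer to the November 2025 version, arXiv:2511.13678.

## A Missing Proofs

### A.1 The proof of Lemma 1

The displayed vector is positive and spends exactly the budget. Since $(1+q)(1-\alpha)=1$, its marginal utility per unit cost is
$$\alpha\,a_{i,j}^{\alpha-1}v_j^\beta/c_{i,j}=\alpha Z_i^{1-\alpha},$$
which is positive and independent of $j$. The objective is strictly concave, so this vector is the unique maximizer. ∎

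### A.2 The proof of Theorem 2

By Lemma 1,
$$\frac1{a_{i,k}}=c_{i,k}\sum_l\left(\frac{c_{i,k}}{c_{i,l}}\right)^q\left(\frac{v_l}{v_k}\right)^p.$$
Passing from $i=L$ to $i=H$ does not increase $c_{i,k}$. By Assumption 1, it strictly decreases $c_{i,k}/c_{i,l}$ for every $l<k$. ∎

### A.3 The proof of Lemma 3

Equilibrium impacts are positive by (2), so Lemma 1 applies. With a spotlight at $j$, we apply it to all $k+1$ outlets, and $Z_i$ gains the term $(c^S_{i,j})^{-q}(\gamma_jv_j)^p$. In either game, best responses satisfy
$$a_{H,l}/a_{L,l}=b_lx,\qquad\text{where}\quad x=Z_L(\boldsymbol v)/Z_H(\boldsymbol v).$$
Thus (2) says exactly that $\boldsymbol v=\boldsymbol v(x)$. The equilibrium impact vectors are therefore the vectors $\boldsymbol v(x)$ with $x>0$ and
$$x\,Z_H(\boldsymbol v(x))-Z_L(\boldsymbol v(x))=0.$$
The left side is $F(x)$, because $c_{L,l}^{-q}=s_l\,c_{H,l}^{-q}$, and likewise for the spotlight. Distinct zeros give distinct impacts, and the impacts determine the actions. This proves part 1.

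Part 2 holds because $F$ is continuous, negative at $0$, and positive for all large $x$. ∎

### A.4 The proof of Theorem 5

Both (3) and (4) have the form
$$F(x)=\sum_l w_l\,(x-s_l)\,\psi(u_lx)^p,\qquad w_l,u_l>0,$$
where the spotlight term, if present, has $s_{k+1}=t_j$. Let $\sigma=\min_ls_l$. If all $s_l$ equal $\sigma$, then $\sigma$ is the only zero. Otherwise $F<0$ on $[0,\sigma]$. By Lemma 3, it then suffices to show that $F(x)/(x-\sigma)$ is strictly increasing for $x>\sigma$.

Consider one summand, $g(x)=\frac{x-s}{x-\sigma}\,\psi(ux)^p$, and write $y=ux$. Differentiating gives
$$\frac{(x-\sigma)^2}{\psi(y)^p}\,g'(x)=(s-\sigma)-p\cdot\frac{y\psi'(y)}{\psi(y)}\cdot\frac{(s-x)(x-\sigma)}{x}.$$
The AM–GM inequality bounds both fractions on the right:
$$0<\frac{y\psi'(y)}{\psi(y)}=\frac{\theta-1}{1+\theta+\theta y+1/y}\le\frac{\theta-1}{(\sqrt\theta+1)^2}=\kappa(\theta),\tag{5}$$
$$\frac{(s-x)(x-\sigma)}{x}=s+\sigma-x-\frac{s\sigma}{x}\le(\sqrt s-\sqrt\sigma)^2=(s-\sigma)\,\kappa(s/\sigma).$$
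Since $\kappa(s/\sigma)\le\kappa(R)$, the right side of the derivative formula is at least $(s-\sigma)\bigl(1-p\,\kappa(\theta)\kappa(R)\bigr)\ge0$.

So every summand is nondecreasing. A summand with $s=\sigma$ equals $\psi(ux)^p$, which is strictly increasing. ∎

### A.5 The proof of Corollary 6

Sufficiency follows from Theorem 5, since $\kappa(R)<1$.

Suppose $p\,\kappa(\theta)>1$. The upper bound in (5) is attained at $y=\theta^{-1/2}$, so $\psi(y)^p/y$ is strictly increasing near that point. Choose $0<y_1<y_2$ and $C>0$ with
$$\psi(y_1)^p/y_1<C<\psi(y_2)^p/y_2.$$
Take $k$ venues with costs $c_{H,j}=2-1/j$ and $c_{L,j}=k^{2(j-1)/q}\,c_{H,j}$. These increase with $j$ and satisfy Assumptions 1 and 2. For $j\ge2$ we have $s_j\le k^{-2}$ and $b_j\ge k^2$.

Put $w_j=c_{H,j}^{-q}\in[2^{-q},1]$, and choose the masses so that $m=\theta^pC^{-1}\sum_{j\ge2}w_j$. For fixed $y>0$,
$$f(y/m)=\Big(\frac ym-1\Big)\psi(y)^p+\frac ym\sum_{j\ge2}w_j\psi(b_jy)^p-\sum_{j\ge2}w_js_j\psi(b_jy)^p.$$
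As $k\to\infty$, we have $m\to\infty$, and $\psi(b_jy)\to\theta$ uniformly in $j\ge2$. The last sum is at most $\theta^p/k$. Hence $f(y/m)\to Cy-\psi(y)^p$.

For large $k$, therefore, $f(y_1/m)>0>f(y_2/m)$. Since $f(0)<0$ and $f$ is eventually positive, it has at least three positive zeros. ∎

### A.6 The proof of Theorem 7

By (4), $f_j(x)-f(x)$ has the sign of $x-t_j$. Let $x^*$ be the greatest zero of $f$, so that $f>0$ on $(x^*,\infty)$.

- If $t_j>x^*$, then $f_j(x^*)<0$, so $f_j$ has a zero above $x^*$.
- If $t_j\le x^*$, then $f_j>0$ on $(x^*,\infty)$, and $f_j(x^*)=0$ exactly when $t_j=x^*$.

Thus the greatest zero moves in the direction of $t_j-x^*$, and so does every impact $v_l$. This proves part 1.

The case of the least zero is symmetric. If $t_j<x^*$, then $f_j(x^*)>0$, which gives a zero below $x^*$. If $t_j\ge x^*$, then $f_j<0$ on $[0,x^*)$, and $f_j(x^*)=0$ exactly when $t_j=x^*$. When $f$ has only one zero, both comparisons apply, and every zero of $f_j$ lies between its least and greatest.

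For part 2, Assumption 1 gives $f<0$ on $[0,s_k]$. With Assumption 3, this yields $t_k<s_k<x^*$. Hence $j_0=\min\{j:t_j\le x^*\}$ exists. We have $t_j>x^*$ for $j<j_0$, and Assumption 4 gives $t_j<x^*$ for $j>j_0$. Apply part 1. ∎

### A.7 The error in the convexity argument

Nothing above depends on this remark. The second derivative of $(x-s)\,\psi(ux)^p$ is a positive multiple of
$$2+(1+\theta)ux+su\,(1+\theta+2\theta ux)+pu\,(\theta-1)(x-s).$$
In our notation, the formula in [WWX, Section B.6] has $1-s$ in place of the final factor $x-s$. Under Assumptions 1 and 2 we have $1-s\ge0$, which makes every term appear nonnegative. The correct last term is negative for $x<s$ and can outweigh the others. The sign pattern $-,+,-,+$ in Proposition 4 confirms that $f$ need not be convex.
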